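\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\clip}{\operatorname{clip}}
\newcommand{\PG}{\mathrm{PG}}
\allowdisplaybreaks

\begin{document}
\title{The Exact Error Floor of Decentralized Optimization over Uncalibrated Noisy Links in Large Random Networks without Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study smooth non-convex optimization by $n$ agents on the complete graph. In each of $T$ slots, one random pair simultaneously exchanges $b$-bit packets. The bits of agent $i$ are flipped with probability $(1-\alpha_i)/2$, and its gain $\alpha_i$ is known only to lie in an interval $[\alpha_-,\alpha_+]\subset(0,1]$. We show that if senders do not learn what was received, every algorithm stalls at an error that does not vanish with $n$, and we compute this error. Let $n\to\infty$ with $n\log^2n\ll T\ll n^{15/14}$ and all other parameters fixed. The minimax expected squared gradient norm then tends to
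\[
\min\Big\{2L\Delta,\ \frac{\zeta^2}{\sinh^2(2b\varrho)}\Big\},\qquad \cosh\varrho=\frac{\alpha_++\alpha_-}{\alpha_+-\alpha_-},
\]
where $L$ is the smoothness constant, $\Delta$ the initial gap and $\zeta$ the gradient heterogeneity. The lower bound allows exact gradients, known identities, shared randomness and arbitrary codes. If senders do learn what was received, the floor disappears, and a one-bit gossip rule attains the rate $\sigma/\sqrt{nT}+\widetilde{\mathcal O}(nd/T)$ outside an event of probability $T^{-2}$, for gradient noise $\sigma$ in dimension $d$.
\end{abstract}

\section{Introduction}
Consider $n$ agents who wish to solve
\begin{equation}\label{eq:problem}
\min_{x\in\mathbb R^d}\ f(x):=\frac1n\sum_{i=1}^nf_i(x)
\end{equation}
without a server, where only agent $i$ has access to the smooth function $f_i$. In a wireless or mobile network they face three difficulties at once: links come and go, packets are short, and bits are corrupted.

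Algorithms for noisy links usually assume that a received message is an unbiased copy of the one sent \cite{SN,DIMIX,Saha,NW}. This is an assumption about calibration. A sign $s$ that is flipped with probability $q$ arrives with mean $(1-2q)s$, so removing the bias by rescaling requires $q$. Liu, Yau and Wai \cite{LYW} allow a link to apply a biased contraction and then add noise. Their TiCoPD algorithm handles such links on random graphs, at rate $\mathcal O(T^{-1/3})$. In its implementation, however, the sender applies the same noisy update as the receiver. The sender must therefore know what was received. We call this noiseless feedback the \emph{echo}.

On a fixed network the echo is only a convenience, because coding removes the noise at logarithmic cost \cite{RS}. In a large network with random contacts, an agent rarely meets the same partner twice. It can neither code over a link nor measure one. We ask what accuracy remains achievable in this situation without the echo.

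\begin{table}[t]
\centering
\begin{tabular}{lccl}
\toprule
Work & Links & Echo & Squared gradient norm\\
\midrule
DIMIX \cite{DIMIX} & unbiased noise & no & $\mathcal O(T^{-1/3+\epsilon})$\\
TiCoPD \cite{LYW} & contraction and noise & yes & $\mathcal O(T^{-1/3})$\\
Theorem~\ref{thm:floor} & bit flips, unknown gains & no & minimax limit $\min\{2L\Delta,\zeta^2/\sinh^2(2b\varrho)\}$\\
Theorem~\ref{thm:echo} & bit flips, unknown gains & yes & $\mathcal O(\sigma/\sqrt{nT})+\widetilde{\mathcal O}(nd/T)$\\
\bottomrule
\end{tabular}
\vspace{.2cm}
\caption{The first two rows allow general graphs and hide the dependence on the graph. The last two concern the complete graph. Theorem~\ref{thm:floor} takes $n\to\infty$ with $n\log^2n\ll T\ll n^{15/14}$. Theorem~\ref{thm:echo} excludes an event of probability $T^{-2}$.}
\label{tab:compare}
\end{table}

We answer the question for the complete graph with one random active edge per slot. Our contributions, summarized in Table~\ref{tab:compare}, are as follows.
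\begin{itemize}
\item We prove that without the echo no algorithm gets below an explicit positive error within $o(n^{1/14})$ contacts per agent, as $n\to\infty$ with the other parameters fixed. This holds for every nondegenerate interval of gains, even for quadratics with exact gradients and bounded heterogeneity. To our knowledge, it is the first lower bound for this problem that does not vanish as the network grows.
\item We give an algorithm that attains this error, including its constant, once the number of contacts per agent is much larger than $\log^2n$. Averaging over single packets reveals $b$ moments of the gains. The algorithm obtains $b$ more from fluctuations of size $n^{-1/2}$.
\item We show that the echo removes the floor. The resulting algorithm needs only a lower bound on the gains, keeps no state per link, and depends only logarithmically on heterogeneity.
\end{itemize}

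The closest lower bounds concern rumor spreading. Boczkowski, Feinerman, Korman and Natale \cite{BFKN} give polynomial lower bounds for noisy random contacts, in a model that also grants identities; see \cite{Clementi,DKNV} for refinements and matching protocols. These bounds hide a few source agents, whose effect on an average vanishes with $n$. We have to hide a change in the data of almost every agent. Noisy pairwise averaging is analyzed in \cite{MMP}, and limits for fixed networks are given in \cite{XR,Tyurin}. Jackson, Malladi and McAdams \cite{JMM} show that uncertain error rates create an identification problem in social learning along relay chains. The duality between moment matching and polynomial approximation that we use comes from statistics \cite{LNS,WY}. In particular, a shifted Chebyshev polynomial like ours appears in \cite{WY}, and \cite{TKV} estimates moments of a population of coins from a few tosses of each.

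Section~\ref{sec:problem} defines the model, and Section~\ref{sec:alg} develops the algorithm. Section~\ref{sec:analysis} states the theorems and reduces them to lemmas, which are proved in the appendices.

\emph{Notations.} The norm $\|\cdot\|$ is Euclidean, and $\clip_R$ is the projection onto the centered ball of radius $R$. For a signed measure, $\|\cdot\|_1$ is the total mass of its absolute value. For a random variable and $p\ge2$, $\|\cdot\|_p$ is the $L^p$ norm. We write $a_n\ll b_n$ for $a_n=o(b_n)$.

\section{Problem Statement}\label{sec:problem}
The communication graph is complete unless stated otherwise. Fix an integer $b\ge1$ and numbers $0<\alpha_-<\alpha_+\le1$.

\begin{assumption}\label{ass:net}
In each slot $t=1,\dots,T$, one edge is drawn uniformly and independently. Only its endpoints are told, and each learns the identity of the other. They simultaneously send each other a packet in $\{\pm1\}^b$. Each bit sent by agent $i$ is flipped independently with probability $(1-\alpha_i)/2$. The gains $\alpha_i\in[\alpha_-,\alpha_+]$ are constant in time and are not given to any agent.
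\end{assumption}

A sign $s$ thus arrives as $\alpha_is$ plus zero-mean noise, and $|s-\alpha_is|\le(1-\alpha_-)|s|$. This is a binary instance of the contraction-plus-noise model of \cite{LYW}, whose experiments also activate one edge per iteration. In the model \emph{with echo}, each sender additionally sees the packet that its partner received.

\begin{assumption}\label{ass:obj}
Each $\nabla f_i$ is $L$-Lipschitz, $f(0)-\inf f\le\Delta$, and
\begin{equation}\label{eq:het}
\frac1n\sum_{i=1}^n\|\nabla f_i(x)-\nabla f(x)\|^2\le\zeta^2\qquad\text{for all }x.
\end{equation}
In each slot, every agent may draw one unbiased stochastic gradient of its function, with variance at most $\sigma^2$, using fresh independent randomness.
\end{assumption}

Here $L,\Delta,\zeta>0$ and $\sigma\ge0$. An algorithm is any rule by which agents choose their queries, packets and final outputs $\hat x_i$ from what they have observed. It may use all the parameters above, a global clock, and unlimited memory and computation. It may also use private and shared coins, independent of the edges and the noise. Define
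\[
\mathcal R(n,T)=\inf_{\text{algorithms}}\ \sup_{(f_i,\alpha_i)_{i\le n}}\ \max_i\ \E\|\nabla f(\hat x_i)\|^2
\]
for the model without echo, and define $\mathcal R_{\rm echo}(n,T)$ likewise. Since $\|\nabla f(0)\|^2\le2L\Delta$, both are at most $2L\Delta$.

\section{The Chebyshev-Weighted Gossip Algorithm}\label{sec:alg}
Without the echo, gossip gives more weight to agents with better transmitters. We cannot equalize these weights agent by agent. Instead we compute averages weighted by $\alpha_i,\alpha_i^2,\dots,\alpha_i^{2b}$, and combine them into an average whose weights are nearly constant.

\vspace{.2cm}
\noindent{\bf Step 1. Phase gossip.}
Fix an order $j\in\{1,\dots,b\}$. To send a sign $s$, agent $i$ transmits $(s,1,\dots,1)$, and the receiver multiplies the first $j$ received bits. The product has mean $\beta_is$, where $\beta_i=\alpha_i^j\ge\beta:=\alpha_-^b$.

The routine $\PG_j$ takes inputs $z_i\in[-R,R]$ and a parameter $\Lambda\ge1$. It sets
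\[
\gamma=\frac{\beta^2}{1200\Lambda},\qquad \kappa=\frac{\gamma\beta^2}{4n},\qquad \ell_t=\frac{8R}{(1+\kappa)^t},\qquad S=\Big\lceil\frac{2\Lambda}{\kappa}\Big\rceil=\Big\lceil\frac{9600\,n\Lambda^2}{\beta^4}\Big\rceil,
\]
and runs for slots $t=0,\dots,S-1$. On the active edge $\{i,l\}$ with $i<l$, the agents take a fresh shared uniform angle $\varphi$. They send independent random signs $s_i$ and $s_l$ with means $\cos(z_i/\ell_t+\varphi)$ and $\sin(z_l/\ell_t+\varphi)$. Let $y_i$ and $y_l$ be the received versions of these signs. The update is
\begin{equation}\label{eq:pg}
(z_i,z_l)\leftarrow(z_i,z_l)+\gamma\ell_t\cdot
\begin{cases}(s_iy_l,\,-y_is_l)&\text{without echo},\\ (y_iy_l,\,-y_iy_l)&\text{with echo}.\end{cases}
\end{equation}
Each agent returns its final value. By Lemma~\ref{lem:pg} below, this value approximates the plain average with echo, and the average with weights $\alpha_i^j$ without echo. The next step is needed only without echo.

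\vspace{.2cm}
\noindent{\bf Step 2. Higher moments from fluctuations.}
For $u\in[-R,R]^n$ with $R\ge1$, let $A_j(u)=\frac1n\sum_i\alpha_i^ju_i$. First, all agents send all-one packets for $\lceil n\ln^2n\rceil$ slots. For each $j\le b$, every agent averages the order-$j$ products that it receives. This gives it an estimate $\hat a_j$ of $A_j(\mathbf 1)$, taken to be $1$ if it receives nothing. It then sets $\hat A_j(u)=\hat a_j\PG_j(u)$.

To reach orders above $b$, the agents draw a shared uniform vector $\epsilon\in\{\pm1\}^n$ and compute
\begin{equation}\label{eq:sketch}
n\,\hat a_j\hat a_b\,\PG_j\big((\epsilon_iu_i)_i\big)\,\PG_b(\epsilon)\ \approx\ \Big(\frac1{\sqrt n}\sum_i\epsilon_i\alpha_i^ju_i\Big)\Big(\frac1{\sqrt n}\sum_i\epsilon_i\alpha_i^b\Big).
\end{equation}
The right side has mean $A_{b+j}(u)$. Let $\hat A_{b+j}(u)$ be the average of the left side over $Q$ independent repetitions. This is the random-sign sketch of Alon, Matias and Szegedy \cite{AMS}, with the channel supplying the unknown coefficients.

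\vspace{.2cm}
\noindent{\bf Step 3. Chebyshev weights.}
Let $\mathsf C_{2b}$ be the Chebyshev polynomial of degree $2b$. Define $\varrho>0$, $\varepsilon$ and a polynomial $P$ by
\begin{equation}\label{eq:cheb}
\chi(\alpha)=\frac{\alpha_++\alpha_--2\alpha}{\alpha_+-\alpha_-},\quad \cosh\varrho=\chi(0),\quad \varepsilon=\frac1{\cosh(2b\varrho)},\quad P(\alpha)=1-\varepsilon\,\mathsf C_{2b}(\chi(\alpha)).
\end{equation}
Then $|P-1|\le\varepsilon<1$ on $[\alpha_-,\alpha_+]$. Also $P(0)=0$, so $P(\alpha)=\sum_{j=1}^{2b}P_j\alpha^j$. With $\hat A=\sum_jP_j\hat A_j$, put
\[
\mathrm{Agg}(u)=\frac{\hat A(u)}{\max\{\hat A(\mathbf 1),1-\varepsilon\}}\quad\text{without echo},\qquad \mathrm{Agg}(u)=\PG_1(u)\quad\text{with echo}.
\]
Algorithm~\ref{alg} uses this estimate in gradient descent.

\begin{algorithm}[t]
\caption{Chebyshev-Weighted Gossip}\label{alg}
\begin{algorithmic}[1]
\STATE {\bf Input:} $K,R,\Lambda,Q$ and a batch size. Set $x_i^0=0$.
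\FOR{$k=0,\dots,K-1$}
\STATE Each agent averages a batch of stochastic gradients at $x_i^k$ to obtain $h_i^k$.
\STATE Apply $\mathrm{Agg}$ to each coordinate of $(\clip_R(h_i^k))_i$. Let $g_i^k$ be the result at agent $i$.
\STATE $x_i^{k+1}=x_i^k-L^{-1}\clip_{G_k}(g_i^k)$, where $G_k=2^k\sqrt{2L\Delta}$.
\ENDFOR
\STATE {\bf Output:} $\hat x_i=x_i^{\mathsf k}$, for a shared uniform $\mathsf k\in\{0,\dots,K-1\}$.
\end{algorithmic}
\end{algorithm}

\begin{remark}
The mean of \eqref{eq:pg} is Kuramoto's coupling \cite{Kuramoto}. Periodic encodings are used in \cite{Moniqua} to avoid storing copies of the neighbors' states. Preserving the sum through a transfer known to both endpoints is standard in quantized gossip \cite{CFFZ}, and it is also what the echo provides in \cite{LYW}.
\end{remark}

\section{Convergence Analysis}\label{sec:analysis}
\begin{theorem}\label{thm:floor}
Fix $d,b,\alpha_-,\alpha_+,L,\Delta,\zeta,\sigma$, and let $n\to\infty$ with $n\log^2n\ll T\ll n^{15/14}$. Under Assumptions~\ref{ass:net} and~\ref{ass:obj},
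\begin{equation}\label{eq:main}
\mathcal R(n,T)\ \longrightarrow\ \min\Big\{2L\Delta,\ \frac{\zeta^2}{\sinh^2(2b\varrho)}\Big\}.
\end{equation}
The upper bound needs only $T\gg n\log^2n$. The lower bound needs only $T\ll n^{15/14}$. It holds for quadratics with exact gradients, and on every graph whose degrees lie in $[N/2,N]$ for some $N\in[n/2,n]$.
\end{theorem}

\begin{theorem}\label{thm:echo}
Suppose the echo is available and $n\ge25/\beta^2$. Let Assumptions~\ref{ass:net} and~\ref{ass:obj} hold, with \eqref{eq:het} required only at $x=0$. Put $H=\sqrt{L\Delta}+\zeta+\sigma$, $R=HT^4$ and $\Lambda=\ln(T^9H/\sqrt{L\Delta})$. For an integer $1\le K\le T/(2dS)$, run Algorithm~\ref{alg} with batch size $\lfloor T/(2K)\rfloor$. There is an event $\mathcal G$ of probability at least $1-T^{-2}$ such that, for every $i$,
\begin{equation}\label{eq:echo}
\E\big[\|\nabla f(\hat x_i)\|^2\,\mathbf 1_{\mathcal G}\big]\le\frac{3L\Delta}{K}+\frac{8K\sigma^2}{nT}.
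\end{equation}
Moreover, $\mathcal R_{\rm echo}(n,T)\to0$ in the regime of Theorem~\ref{thm:floor}.
\end{theorem}

\paragraph{Without echo}
The limit \eqref{eq:main} does not depend on $d$, on $\sigma$, or on the position of $T$ in the window. Raising the number of contacts per agent from $\log^3n$ to $n^{1/15}$ gains nothing in the limit. For $b=1$ and relative tolerance $h=(\alpha_+-\alpha_-)/(\alpha_++\alpha_-)$, the second term is $\zeta^2h^4/(4(1-h^2))$. It decays exponentially in the packet length.

\paragraph{With echo}
For $T\ge2dS$, take $K=\min\{\lfloor T/(2dS)\rfloor,\lceil\sqrt{nTL\Delta}/\sigma\rceil\}$. The left side of \eqref{eq:echo} is then
\[
\mathcal O\Big(\sigma\sqrt{\frac{L\Delta}{nT}}+\frac{nd\Lambda^2L\Delta}{\beta^4T}\Big).
\]
If $\sigma^2>nTL\Delta$, then $K=1$ and the output is $0$, which also satisfies this bound. The first term is the rate of centralized SGD with $n$ samples per slot.

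\begin{remark}
Some upper limit on $T$ is necessary. In $Cn^2\ln n$ slots, with $C$ large, repetition delivers one bit reliably over every link. The floor therefore disappears when $T\gg n^2\log n$. The simultaneous exchange also matters. If a partner could reply within the same contact, a sender could use the replies to estimate its own gain.
\end{remark}

\subsection{Proof of the upper bound in Theorem~\ref{thm:floor}}
\begin{lemma}\label{lem:pg}
Let $n\ge25/\beta^2$. Put $w_i=1$ with echo and $w_i=\beta_i$ without echo. Let $\bar z^t=\sum_iw_iz_i^t/\sum_iw_i$ after $t$ slots of $\PG_j$. With probability at least $1-4Se^{-\Lambda}/\beta$,
\[
\max_i|z_i^S-\bar z^S|\le4Re^{-\Lambda}.
\]
With echo, $\bar z^S=\bar z^0$. Without echo, $\E(\bar z^S-\bar z^0)^2\le R^2/(\beta^2n\Lambda)$.
\end{lemma}
\noindent The proof is in Appendix~\ref{app:pg}.

\begin{lemma}\label{lem:descent}
Let $e_i^k=g_i^k-\nabla f(x_i^k)$. For every $i$ and $k\le K$, we have $\|\nabla f(x_i^k)\|\le G_k$ and
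\[
\sum_{l<k}\|\nabla f(x_i^l)\|^2\le2L\Delta+\sum_{l<k}\min\{\|e_i^l\|,2G_l\}^2.
\]
\end{lemma}
\begin{proof}
Step $k$ changes $\nabla f$ by at most $G_k$, so the first claim follows by induction. Hence $\tilde e=\clip_{G_k}(g_i^k)-\nabla f(x_i^k)$ has norm at most $\min\{\|e_i^k\|,2G_k\}$. Smoothness gives $2L(f(x_i^{k+1})-f(x_i^k))\le\|\tilde e\|^2-\|\nabla f(x_i^k)\|^2$. Sum over the steps.
\end{proof}

Run Algorithm~\ref{alg} without echo, with constants $K$, $Q$ and $R\ge1$, batch size $n$ and $\Lambda=3\ln n$. It takes $\mathcal O(n\log^2n)$ slots, which is less than $T$ for large $n$. Consider any sequence of instances. Below, $o_P(1)$ denotes quantities whose maximum over the agents tends to zero in probability.

With probability tending to one, every agent receives at least $\ln^2n$ all-one packets in Step~2. Their senders are independent and uniform among the other agents. Hoeffding's inequality and a union bound give $\hat a_j=A_j(\mathbf 1)+o_P(1)$. By Lemma~\ref{lem:pg}, each call satisfies
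\[
\PG_j(u)=A_j(u)/A_j(\mathbf 1)+n^{-1/2}o_P(1).
\]
Both factors on the right of \eqref{eq:sketch} have bounded second moments, so the two sides of \eqref{eq:sketch} differ by $o_P(1)$. Given $u$, the right side is the same for all agents and has variance at most $2R^2$.

Put $p_i=P(\alpha_i)\in[1-\varepsilon,1+\varepsilon]$. The denominator in $\mathrm{Agg}$ is at least $1-\varepsilon$, so
\begin{equation}\label{eq:agg}
g_i^k=\frac{\sum_lp_l\clip_R(h_l^k)}{\sum_lp_l}+\xi^k+o_P(1),\qquad \E\|\xi^k\|^2\le\frac{C'}{Q}.
\end{equation}
Here $\xi^k$ is common to all agents, and $C'$ does not depend on $n$, $Q$ or the instance. By induction on $k$, the agents' iterates agree up to $o_P(1)$.

Fix $x=x_i^k$. We have $\|v-\clip_R(v)\|\le\|v\|^2/R$ and $\frac1n\sum_l\|\nabla f_l(x)\|^2\le G_K^2+\zeta^2$. The batches have variance at most $\sigma^2/n$. Therefore
\begin{equation}\label{eq:clip}
\frac1n\sum_l\|\clip_R(h_l^k)-\nabla f_l(x)\|\le\frac{G_K^2+\zeta^2}{R}+o_P(1).
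\end{equation}
Let $\bar p$ and $s_p^2$ be the mean and variance of the $p_l$. Then
\[
s_p^2\le\varepsilon^2-(1-\bar p)^2=\frac{\varepsilon^2\bar p^2-(\bar p-1+\varepsilon^2)^2}{1-\varepsilon^2}\le\frac{\varepsilon^2\bar p^2}{1-\varepsilon^2}.
\]
By Cauchy--Schwarz and \eqref{eq:het},
\begin{equation}\label{eq:bias}
\Big\|\frac{\sum_lp_l\nabla f_l(x)}{\sum_lp_l}-\nabla f(x)\Big\|\le\frac{\zeta s_p}{\bar p}\le\frac{\zeta\varepsilon}{\sqrt{1-\varepsilon^2}}=\frac{\zeta}{\sinh(2b\varrho)}.
\end{equation}
Insert \eqref{eq:agg}--\eqref{eq:bias} into Lemma~\ref{lem:descent}. The errors there are capped at $2G_K$, so the $o_P(1)$ terms vanish in expectation. Let $n$, $Q$, $R$ and $K$ tend to infinity, in that order. This gives $\limsup\mathcal R\le\zeta^2/\sinh^2(2b\varrho)$, and the output $0$ gives $\mathcal R\le2L\Delta$. \hfill$\square$

Theorem~\ref{thm:echo} follows from the same two lemmas; see Appendix~\ref{app:echo}.

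\subsection{Proof of the lower bound in Theorem~\ref{thm:floor}}
An observer who saw all delivered packets could estimate every gain. We must use the fact that the packets of one sender go to different agents. The main tool says that the network can hardly detect a change in a sender that preserves the joint law of every two of its packets.

Let the degrees lie in $[N/2,N]$, with $N\le n$. Fix $B\ge2$ and an integer $D\ge T/n+\ln n$. From now on, constants $c,C,C_1,\dots$ depend only on $B$.

The \emph{view} of an agent is the list of its first $D$ records $(t,v,y)$, each saying that in slot $t$ it met $v$ and received $y$. A \emph{policy} maps a slot, a partner and the current view to the law of the packet that the partner will receive. We require that each packet has probability at least $1/B$, and that the law is uniform once the view has $D$ records. An agent using the uniform law is \emph{mute}.

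A \emph{trajectory} lists all active edges and received packets. For an agent with policy $\phi$, let $\phi_t$ be the probability that $\phi$ gives to the packet it delivers in slot $t$ of the trajectory. Put $\phi_t=1$ if the agent is inactive. The probability of the trajectory is the probability of its edges, times one factor $\prod_t\phi_t$ for each agent.

A \emph{signed policy} is a finite formal combination $\mu=\sum_\phi c_\phi\phi$, with $|\mu|=\sum_\phi|c_\phi|$. Installing it at an agent replaces that agent's factor by $\sum_\phi c_\phi\prod_t\phi_t$. We call $\mu$ \emph{$r$-null after $t_0$} if its policies coincide in slots $1,\dots,t_0$ and, on every trajectory,
\[
\sum_\phi c_\phi\prod_{t\in J}\phi_t=0\qquad\text{for all }J\subseteq\{t_0+1,\dots,T\}\text{ with }0\le|J|<r.
\]

\begin{theorem}\label{thm:null}
Suppose $D\le cN^{1/14}$. Install at an agent $u\ne1$ a signed policy $\mu$ that is $3$-null after $0$ and has $|\mu|\le2$. Give the other agents arbitrary policies. Then the signed law of the final view of agent $1$ has $\|\cdot\|_1$ norm at most $CD^6N^{-3/2}$.
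\end{theorem}

We first deduce the lower bound. We may assume $\alpha_+<1$, because shrinking the interval only helps the algorithm and \eqref{eq:main} is continuous in $\alpha_+$.

\emph{Two populations.} Let $a_0<\dots<a_{2b}$ satisfy $\chi(a_l)=\cos(l\pi/(2b))$. Every polynomial $q$ of degree at most $2b$ obeys
\[
q(0)=\sum_l\lambda_lq(a_l),\qquad\lambda_l=\prod_{m\ne l}\frac{a_m}{a_m-a_l}.
\]
The sign of $\lambda_l$ is $(-1)^l$. Taking $q=\mathsf C_{2b}\circ\chi$ gives $\sum_l|\lambda_l|=1/\varepsilon$. Under $\mathbb P_\pm$, each agent $i\ge2$ independently draws $l$ with probability $\varepsilon|\lambda_l|$. It gets the gain $\alpha_i=a_l$ and the label $z_i=\pm(-1)^l$. Agent $1$ always has gain $\alpha_-$ and label $1$. If $F(z,\alpha)$ is a polynomial of degree at most $2b$ in $\alpha$, then for $i\ge2$,
\begin{equation}\label{eq:match}
\E_+F(z_i,\alpha_i)-\E_-F(z_i,\alpha_i)=\varepsilon\,[F(1,0)-F(-1,0)].
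\end{equation}
Also $\E_\pm z_i=\pm\varepsilon$, so the mean label $\bar z$ tends to $\pm\varepsilon$ in probability.

Choose $a>0$ with $a^2(1-\varepsilon^2)<\zeta^2$ and $a^2\varepsilon^2<2L\Delta$. Let
\[
f_i(x)=\tfrac L2\|x\|^2-az_ix^{(1)},
\]
where $x^{(1)}$ is the first coordinate. The left side of \eqref{eq:het} is $a^2(1-\bar z^2)$, and the initial gap is $a^2\bar z^2/(2L)$. So the instance is admissible with probability tending to one.

\emph{The populations are indistinguishable.} Fix an algorithm, tell each agent its label, and condition on all coins. Put $B=(2/(1-\alpha_+))^b$ and $D=\lceil24T/n+3\log_2n\rceil$. Each agent is active in a slot with probability at most $4/n$. By the Chernoff bound, the probability that some agent is active $D$ times or more is at most $n2^{-D}\le n^{-2}$. At that cost we may cut all views at $D$ records and mute each agent afterwards.

Each pair $(z_i,\alpha_i)$ now defines a policy for agent $i$. A packet $s$ is received as $y$ with probability $\prod_{j\le b}(1+\alpha_is_jy_j)/2$, and $s$ depends on the label, slot, partner and view but not on $\alpha_i$. On a fixed trajectory, a product of at most two factors $\phi_t$ is therefore a polynomial of degree at most $2b$ in $\alpha_i$. Its value at $\alpha_i=0$ does not depend on $z_i$. By \eqref{eq:match}, the difference of the two mixtures of policies is $3$-null after $0$.

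Switch agents $2,\dots,n$ from $\mathbb P_+$ to $\mathbb P_-$ one at a time, conditioning on the other agents' labels and gains. Since $D=o(n^{1/14})$, Theorem~\ref{thm:null} applies. The two laws of $\hat x_1$ differ in total variation by at most $CnD^6N^{-3/2}+2n^{-2}=o(1)$.

\emph{The risk.} Let $\Phi_\pm(x)=\min\{(Lx^{(1)}\mp a\varepsilon)^2,2a^2\}$. These functions are bounded, and $\Phi_++\Phi_-\ge2a^2\varepsilon^2$. Since $\|\nabla f(x)\|^2\ge(Lx^{(1)}-a\bar z)^2$, the worst-case risk is at least
\[
\tfrac12\big(\E_+\Phi_+(\hat x_1)+\E_-\Phi_-(\hat x_1)\big)-o(1)\ge a^2\varepsilon^2-o(1),
\]
uniformly over algorithms. The supremum of $a^2\varepsilon^2$ over the permitted $a$ is the limit in \eqref{eq:main}. \hfill$\square$

\subsection{Proof of Theorem~\ref{thm:null}}
A $3$-null change at $u$ acts only through simultaneous changes at three random recipients. The effect of each recipient splits into a linear part, which the noise masks, and a remainder, which acts through two further random recipients. We follow this branching process depth first. The following definition records its state.

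A \emph{scene} consists of a set of \emph{idle} slots in which no edge is drawn, a policy $\pi_v$ for every agent $v$, a set $U\ni1$ of \emph{watched} agents, and finitely many \emph{tokens}. A token $a$ has a pool $V_a$ of between $N/2$ and $N$ agents. It also has an alternative policy $\psi_{a,v}$ for each $v\in V_a\setminus U$. Tokens are of two kinds.
\begin{itemize}
\item A \emph{live} token has a start time $t_a$, and $\psi_{a,v}$ coincides with $\pi_v$ in slots $1,\dots,t_a$. When placed at $v$, it installs $\psi_{a,v}-\pi_v$.
\item A \emph{spent} token placed at $v$ installs $\sum_{q=1}^D(\psi_{a,v}^{[q]}-\pi_v)$. Here $\psi_{a,v}^{[q]}$ follows $\psi_{a,v}$ at the $q$th activation of $v$ and follows $\pi_v$ otherwise.
\end{itemize}
Place the tokens independently and uniformly in their pools. Let $\nu$ be the resulting signed joint law of the final views of $U$. The \emph{value} of the scene is
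\[
\E\big[\|\nu\|_1\,\mathbf 1\{\text{the positions are distinct and outside }U\}\big].
\]

\begin{lemma}\label{lem:spent}
A scene with $j$ live and $h$ spent tokens has value at most $2^{j+1}(ChD^2|U|/N)^{h/2}$, where $0^0=1$.
\end{lemma}

\begin{lemma}\label{lem:branch}
Take a scene with $|U|\le\sqrt N$, an agent $u\notin U$, and a signed policy $\mu$ that is $r$-null after $t_0$, where $r\in\{2,3\}$. Compute the value with $\mu$ installed at $u$, counting only placements that also avoid $u$. The result is at most
\[
C|\mu|D^r\,T^{-r}\sum_{t_0<t_1<\dots<t_r\le T}\ \sum_F\Big(\frac DN\Big)^{|F|/2}V(t_1,\dots,t_r,F).
\]
Here $r$ new live tokens with start times $t_1,\dots,t_r$ are added to the old ones, and $F$ ranges over sets of at most $2r$ of all these tokens. The number $V(t_1,\dots,t_r,F)$ is the supremum of the values of scenes that have at most $|U|+r+1$ watched agents, and whose tokens have the kinds and start times of the tokens outside $F$.
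\end{lemma}
\noindent The proofs are in Appendices~\ref{app:spent} and~\ref{app:branch}.

Apply Lemma~\ref{lem:branch} with $r=3$, $U=\{1\}$ and no tokens. Then repeat the following step. Take the most recently created live token, condition on its position $v$, and write
\[
\psi-\pi_v=\sum_{q=1}^D(\psi^{[q]}-\pi_v)+\mu',\qquad\mu'=\psi+(D-1)\pi_v-\sum_{q=1}^D\psi^{[q]}.
\]
The coefficients of $\mu'$ sum to zero. At each of the first $D$ activations exactly one $\psi^{[q]}$ follows $\psi$, and afterwards all the policies are mute. So $\mu'$ is $2$-null after the token's start time, and $|\mu'|\le2D$. By the triangle inequality, the value splits into two kinds of terms. In the first, the token becomes spent. In the others, it \emph{branches} into two new tokens by Lemma~\ref{lem:branch}, and a set $F$ is removed.

A \emph{history} is a sequence of such outcomes, beginning with the set $F$ of the initial application. Stop when no live token remains, or after $m^*$ branchings, where $m^*$ is chosen below. Suppose a stopped history has $m$ branchings, not counting the initial one, and ends with $j$ live, $h$ spent and $g$ removed tokens. Then $j+h+g=m+3$ and $|U|\le3m+5$.

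Each application of Lemma~\ref{lem:branch} contributes a factor of at most $C_1D^3$, with $C_1\ge1$, and an average over uniform start times. New tokens start after their parent, and the parent was the latest live token. Hence the start times of the live tokens increase in order of creation. For $j$ independent uniform times, this event has probability at most $1/j!$. By Lemma~\ref{lem:spent}, the history contributes at most
\begin{equation}\label{eq:history}
(C_1D^3)^{m+1}\Big(\frac DN\Big)^{g/2}\,\frac{2^{j+1}}{j!}\Big(\frac{C_2(m+3)^2D^2}{N}\Big)^{h/2}.
\end{equation}

To sum over histories, give weight $1/8$ to spending a token. Give weight $\frac18(m'+3)^{-|F|}$ to the removal of $F$ at branching number $m'$, with $m'=0$ for the initial application. There are then at most $m'+3$ tokens, and $|F|\le6$. So the weights available at each step sum to at most one, and the product weights of the stopped histories do too. The sum of the contributions is thus at most the largest ratio of \eqref{eq:history} to the weight of its history. A history has at most $2m+4$ steps, so this ratio is at most
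\begin{equation}\label{eq:ratio}
C\,\Gamma^{m+1}\eta_m^{m+3-j}\,\frac{2^j}{j!},\qquad\Gamma=64C_1D^3,\qquad\eta_m=\frac{C_3(m+3)D}{\sqrt N}.
\end{equation}

Take $m^*=\lceil10\Gamma\rceil$. For small enough $c$, the condition $D\le cN^{1/14}$ gives $\Gamma\eta_{m^*}\le1/2$. It also gives $3m^*+5\le\sqrt N$, as Lemma~\ref{lem:branch} requires. If $j=0$, then \eqref{eq:ratio} is at most $C\Gamma\eta_m^32^{-m}\le C_4D^6N^{-3/2}$. Otherwise $m=m^*$, and \eqref{eq:ratio} is at most
\[
C\,2^{-m^*}\frac{(4\Gamma)^j}{j!}\le C\,2^{-10\Gamma}e^{4\Gamma}\le Ce^{-2\Gamma}\le Cn^{-2},
\]
because $\Gamma\ge\ln n$. This proves Theorem~\ref{thm:null}. \hfill$\square$

\section{Conclusion}
On the complete graph with random contacts, fixed-length packets and uncalibrated transmitters, the echo decides whether the optimization error can vanish within $o(n^{1/14})$ contacts per agent. Without it, the minimax error has the explicit limit \eqref{eq:main}. The result is asymptotic in $n$, and we have not optimized the exponent $1/14$. We leave open the true duration of the floor, and the minimax error between that time and $T\approx n^2\log n$.

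\appendices
\section{Proof of Lemma~\ref{lem:pg}}\label{app:pg}
Fix a slot and condition on the past. Let $\theta_i=(z_i-\bar z)/\ell_t$, and let $\ell_tX_i$ be the increment of $z_i$. The average of $\cos(x+\varphi)\sin(x'+\varphi)$ over $\varphi$ is $\frac12\sin(x'-x)$. In both cases of \eqref{eq:pg}, therefore,
\begin{equation}\label{eq:drift}
w_i\E X_i=\frac{\gamma}{n(n-1)}\sum_l\beta_i\beta_l\sin(\theta_l-\theta_i).
\end{equation}
These terms sum to zero, so $\bar z^t$ is a martingale. With echo it is constant. In general its increment $\ell_t\bar X$ satisfies $|\bar X|\le2\gamma/(\beta n)$. Since $\sum_t\ell_t^2\le64R^2/\kappa$, its total variance is at most $1024\gamma R^2/(\beta^4n)\le R^2/(\beta^2n\Lambda)$.

Let $\lambda=4\Lambda$ and $\Psi=\sum_iw_i\cosh(\lambda\theta_i)$. Initially $|\theta_i|\le1/4$, so $\Psi\le ne^\Lambda$. Suppose $\max_i|\theta_i|\le1/2$. The increment of $\theta_i$ is $Y_i=\kappa\theta_i+(1+\kappa)(X_i-\bar X)$. Since $n\ge25/\beta^2$,
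\[
|Y_i|\le2\gamma\mathbf 1\{i\text{ is active}\}+\gamma/\sqrt n.
\]
Thus $|\lambda Y_i|\le1$ and $\E Y_i^2\le18\gamma^2/n$.

Write $v_i=\sinh(\lambda\theta_i)$ and $\Sigma=\sum_iw_i\theta_iv_i\ge0$. Because $\sum_iw_i\theta_i=0$,
\[
\sum_{i<l}w_iw_l(\theta_i-\theta_l)(v_i-v_l)=\Sigma\sum_iw_i .
\]
Every term on the left is nonnegative. Replacing $w_iw_l$ by $\beta_i\beta_l$ gives a sum of at least $\beta^2n\Sigma$ in both models. Since $\sin x/x\ge1/2$ on $[-1,1]$, \eqref{eq:drift} yields $\sum_iw_iv_i\E X_i\le-2\kappa\Sigma$. Hence $\sum_iw_iv_i\E Y_i\le-\kappa\Sigma$.

For $|y|\le1$ we have $\cosh(x+y)\le\cosh x+y\sinh x+y^2\cosh x$. Also $18\lambda^2\gamma^2/n\le\kappa\Lambda$. The expected increment of $\Psi$ is therefore at most
\[
\kappa\sum_iw_i\big[\Lambda\cosh(\lambda\theta_i)-\lambda\theta_i\sinh(\lambda\theta_i)\big]\le\kappa n\Lambda e^\Lambda\le e^\Lambda.
\]
For the first inequality, treat $|\lambda\theta_i|\le\Lambda$ and $|\lambda\theta_i|>\Lambda$ separately. Stop when some $|\theta_i|$ first exceeds $1/2$; at that time $\Psi\ge\beta e^{2\Lambda}/2$. The stopped process has $\E\Psi\le(n+S)e^\Lambda\le2Se^\Lambda$. By Markov's inequality, it stops within $S$ slots with probability at most $4Se^{-\Lambda}/\beta$. Otherwise $|z_i^S-\bar z^S|\le\ell_S/2\le4Re^{-\Lambda}$. \hfill$\square$

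\section{Proof of Theorem~\ref{thm:echo}}\label{app:echo}
The algorithm uses at most $T/2+KdS\le T$ slots. Let $\mathcal G$ be the event that all $Kd$ calls of $\PG_1$ meet the bound of Lemma~\ref{lem:pg}, and that $\|h_i^k-\nabla f_i(x_i^k)\|\le\sigma T^2$ for all $i,k$. By that lemma and Chebyshev's inequality, $\mathcal G$ fails with probability at most $2T^{-8}/\beta+nKT^{-4}\le T^{-2}$.

We show by induction that $\|h_i^k\|\le R$ on $\mathcal G$. Assume this for all steps before $k$. In those steps each $g_i^l$ is within $\epsilon_0=4\sqrt dRe^{-\Lambda}$ of the average of the $h_v^l$. Projections are nonexpansive, so $L\|x_i^l-x_v^l\|\le2K\epsilon_0$ for all agents $i,v$ and all $l\le k$. Let $\bar\xi^l=\frac1n\sum_v(h_v^l-\nabla f_v(x_v^l))$. For $l<k$,
\begin{equation}\label{eq:err}
\|e_i^l\|\le\|\bar\xi^l\|+3K\epsilon_0\le\|\bar\xi^l\|+\sqrt{L\Delta}/T^2\le HT^2.
\end{equation}
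Lemma~\ref{lem:descent} gives $\|\nabla f(x_i^l)\|\le2HT^{5/2}$ for $l<k$. Summing the step lengths gives $L\|x_i^k\|\le3HT^{7/2}$. Since $T\ge S\ge64$,
\[
\|h_i^k\|\le\sqrt{2L\Delta}+\sqrt n\,\zeta+3HT^{7/2}+\sigma T^2\le R.
\]
So \eqref{eq:err} holds on $\mathcal G$ for all $l<K$. Independence of the samples gives $\E\|\bar\xi^l\|^2\le4K\sigma^2/(nT)$, and Lemma~\ref{lem:descent} yields \eqref{eq:echo}.

In the regime of Theorem~\ref{thm:floor} we have $S=\mathcal O(n\log^2n)$, so every fixed $K$ is allowed for large $n$. The complement of $\mathcal G$ contributes at most $G_K^2T^{-2}$ to the risk. Hence $\limsup\mathcal R_{\rm echo}\le3L\Delta/K$ for every $K$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:spent}}\label{app:spent}
Condition on the positions of the live tokens, and expand each of them into its two policies. This costs a factor $2^j$, so we may assume $j=0$. We may also assume $h\ge1$.

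Condition on all active edges. List the transmissions in time order, ordering the two in each slot arbitrarily. Let $q$ be one of the first $D$ transmissions of an agent $v\in V_a\setminus U$, made in slot $t$. Put
\[
\xi_{a,q}=(\psi_{a,v})_t/(\pi_v)_t-1.
\]
Under the policies $\pi$, this variable has mean zero given the earlier transmissions, and $|\xi_{a,q}|\le B$. If the tokens are at distinct agents $v_a$, the signed measure on trajectories has density $\prod_a\sum_{q\text{ sent by }v_a}\xi_{a,q}$ with respect to the law under $\pi$.

Let $O$ be the tuple of watched views. It takes at most $B^{D|U|}$ values. Writing absolute values with signs, the value of the scene becomes
\[
\frac{\E X_O}{\prod_a|V_a|},\qquad X_o=\sum_{q_1,\dots,q_h\text{ distinct}}c_o(q_1,\dots,q_h)\prod_a\xi_{a,q_a},
\]
where the $c_o$ are deterministic and $|c_o|\le1$. The sum has at most $\prod_aD|V_a|$ terms.

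We use the following inequality \cite{Rio}: martingale differences $d_q$ satisfy $\|\sum_qd_q\|_p^2\le(p-1)\sum_q\|d_q\|_p^2$ for $p\ge2$. Split $X_o$ into $h!$ parts according to the order of $q_1,\dots,q_h$. In each part, apply the inequality to the latest index, then to the next latest, and so on. The squared $L^p$ norm of the part is at most $(pB^2)^h$ times its number of terms. By Cauchy--Schwarz,
\[
\|X_o\|_p^2\le h!\,(pB^2)^h\prod_aD|V_a|.
\]
Take $p=BD|U|$. Then $\E X_O\le\E\max_o|X_o|\le B^{D|U|/p}\max_o\|X_o\|_p\le2\max_o\|X_o\|_p$. Since $|V_a|\ge N/2$, the value is at most $2(2B^3hD^2|U|/N)^{h/2}$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:branch}}\label{app:branch}
\emph{Expansion.} For a policy $\phi$ of $\mu$ and $t>t_0$, write $\phi_t=\upsilon_t+\delta_t$, where $\upsilon_t$ is the factor of the mute policy. Expand $\prod_{t>t_0}(\upsilon_t+\delta_t)$. Since $\mu$ is $r$-null, the terms with fewer than $r$ factors $\delta_t$ cancel in the sum over $\phi$. Group the others by the last $r$ slots $t_1<\dots<t_r$ that carry such a factor. The factor of $u$ becomes
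\[
\sum_\phi c_\phi\sum_{t_0<t_1<\dots<t_r}\ \prod_{t<t_1}\phi_t\ \prod_{l=1}^r\delta_{t_l}\prod_{t>t_1,\ t\ne t_2,\dots,t_r}\upsilon_t.
\]
By the triangle inequality, it suffices to bound the term of one $\phi$ and one tuple of times.

\emph{Removing the $r$ slots.} This term vanishes unless $u$ is active in every slot $t_l$. The graph has at least $nN/4$ edges, so this event has probability at most $(4/n)^r\le(4D/T)^r$. Given the event, the partners $v_1,\dots,v_r$ are independent and uniform among the neighbors of $u$. Regard $v_l$ as the position of a new token $l$, whose pool is this neighborhood.

Fix all positions. Let $y_l$ and $y_l'$ be the packets received in slot $t_l$ by $v_l$ and by $u$, respectively. Make the slots $t_l$ idle. Give $u$ the policy that follows $\phi$ before $t_1$ and is mute afterwards. Our term is the sum over $(y,y')$ of the measure of this new system, modified for each $l$ as follows.
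\begin{enumerate}
\item[(a)] Agent $v_l$ acts as if its view contained the record $(t_l,u,y_l)$.
\item[(b)] The measure is multiplied by the probability $\omega_l\in[0,1]$ that $v_l$ delivers $y_l'$. For a given policy of $v_l$, this is a function of its view before $t_l$.
\item[(c)] The measure is multiplied by $\delta_{t_l}$, which we write as $\delta_l(y_l)$. We have $|\delta_l|\le1$ and $\sum_y\delta_l(y)=0$.
\end{enumerate}
The function $\delta_l(\cdot)$ is determined by $y'$, the positions, and the view of $u$ in the new system. This is where we use the absence of the echo. With an echo, it could also depend on $y_1,\dots,y_{l-1}$.

\emph{Collisions.} Let $F$ be the set of tokens, old or new, that lie in $U$ or share their position with another token. The old tokens are at distinct agents outside $U$. So $|F|\le2r$, the tokens of $F$ occupy at most $r$ agents, and at most $|F|/2$ of them are old.

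A given group of $g\ge2$ tokens coincides with probability at most $(2/N)^{g-1}\le(2/N)^{g/2}$. A given token lies in $U$ with probability at most $2/\sqrt N$. Hence the tokens of a given set $F$ are placed in the required way with probability at most $CN^{-|F|/2}$. Condition on their positions. Expand the old tokens of $F$ into policies, at a cost of at most $(2D)^{|F|/2}$. Fix $y'$ and the $y_l$ with $l\in F$, at a constant cost.

Let $U'$ consist of $U$, $u$ and the positions of the tokens of $F$. For $l\in F$, build modification (a) into the policy of $v_l$. The original views of $U$ are functions of the new views of $U'$, so watching $U'$ can only increase the norm. The weights $\omega_l$ with $l\in F$ are also functions of these views. The condition that the collision set is exactly $F$ now says that the other tokens are distinct and outside $U'$.

\emph{The new live tokens.} Fix a value $o$ of the views of $U'$. All functions $\delta_l(\cdot)$, and the weights $\omega_l$ with $l\in F$, are then fixed. Let $l\notin F$. Agent $v_l$ is not watched and has policy $\pi_{v_l}$. Since $\sum_y\delta_l(y)=0$, we may subtract from its factor the same factor with weight $\omega_l$ but without the inserted record. The difference equals
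\[
\int_0^1(\psi^\vartheta-\pi_{v_l})\,d\vartheta.
\]
Here $\psi^\vartheta$ runs $\pi_{v_l}$, and inserts the record $(t_l,u,y_l)$ exactly when $\omega_l>\vartheta$. This is a policy, and it coincides with $\pi_{v_l}$ in slots $1,\dots,t_l$. Its definition does not involve the positions of the other tokens outside $F$. It therefore defines a live token with start time $t_l$.

Make this subtraction for every $l\notin F$. Then take absolute values inside the sums over the remaining $y_l$ and inside the integrals. Bound every $|\delta_l|$, and every $\omega_l$ with $l\in F$, by one. Sum over $o$ and average over the positions of the tokens outside $F$. The result is at most $C\,V(t_1,\dots,t_r,F)$. Collecting the factors proves the lemma. \hfill$\square$

\end{document}
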